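# A quasi-optimal one-pass BDDC algorithm for three-dimensional plane wave Helmholtz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** BDDC methods for the weighted plane wave least-squares (PWLS) discretization of the Helmholtz equation are used as preconditioners for conjugate gradients. We ask whether the iteration is needed. We prove that a single BDDC application, with the load assembled subdomain by subdomain, leaves a least-squares residual at most $\sqrt\omega$ times the minimal one, where $\omega$ is the largest eigenvalue of the preconditioned operator. This constant is attained when interelement jump data are admitted. After $j$ further conjugate gradient steps the factor is at most $\coth((2j+1)\operatorname{artanh}\omega^{-1/2})$, however small the discretization error is.

We then determine how large a coarse space is needed to control $\omega$. Consider uniform cubic meshes with at least six subdomains per direction, $p\approx2q^2$ tensor-product directions, $1\le\kappa h\le c_0q$, and a target for $\omega$ between $C_0(\kappa H)^2p^5$ and $e^q$. Over all constraints and scalings on faces, edges and vertices, the least number of primal unknowns per subdomain is of order $pH/h+(\kappa H)^2$, up to a factor $\log^2p$. The adaptive algorithm with deluxe scaling achieves this. With multiplicity scaling the least number is of order $p(H/h)^2$, a fixed fraction of the interface, although the medium is homogeneous.

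## 1. Introduction

Plane wave methods approximate a Helmholtz solution by functions that solve the equation exactly in each element [1]. In the PWLS method [2, 3, 4], the discrete solution minimizes the interelement jumps and the defect in the boundary condition. The matrix is Hermitian positive definite but badly conditioned, so the system is usually solved by the preconditioned conjugate gradient (PCG) method; see, for example, [5].

Balancing domain decomposition by constraints (BDDC) was introduced by Dohrmann [6] and analyzed in [7]. Its adaptive versions choose the primal unknowns from local eigenvalue problems [8, 9, 10]. Peng, Wang and Shu [11] adapted this construction to PWLS systems in two dimensions, using subdomains whose boundaries cut through the elements. Peng, Shu, Wang and Zhong [12] treated three dimensions and proved that the condition number is at most a constant times a prescribed tolerance. Neither paper estimates the size of the coarse space. Both find experimentally that deluxe scaling selects far fewer primal unknowns than multiplicity scaling, even in a constant medium. It is noted in [11] that second-order elliptic problems do not behave in this way.

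In these works BDDC is a preconditioner. If $\omega$ is its condition number and $\varepsilon$ is the relative discretization error, the usual PCG estimate requires about $\sqrt\omega\log(1/\varepsilon)$ steps to reach discretization accuracy. Each step solves the coarse problem again. Since plane wave methods are used for their high accuracy, it is natural to ask how many of these steps are necessary.

We show that none is necessary for quasi-optimality. Minimize the least-squares functional over the partially assembled space, and average the minimizer once. The result has a residual within a factor $\sqrt\omega$ of the best possible one. Thus the adaptive tolerance controls the accuracy of a direct method. A further $O(\sqrt\omega\log(1/\delta))$ steps reduce the factor to $1+\delta$, independently of $\varepsilon$ (Theorem 4.1).

The price of this property lies in the coarse space, and most of the paper is spent on determining it. We use the subdomain forms, uniform meshes and $p\approx2q^2$ directions of [12]. Assume $\kappa h\ge1$ and at least six subdomains per direction, each with $m^3$ complete elements. We prove that every BDDC method with at most $n_\Pi$ primal unknowns per subdomain satisfies
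$$\omega\ge\Big(\frac{c\,p\,m}{n_\Pi+(\kappa h)^2m}\Big)^{q}.$$
For multiplicity scaling, $m$ can be replaced by $m^2$ (Theorem 4.2). We also bound the number of unknowns selected by the deluxe algorithm of [12] at polynomially large tolerances (Theorem 4.3). In the parameter range given in the abstract, our upper and lower bounds agree up to $\log^2p$ (Theorem 4.4).

Several earlier ideas are close to the first result. The one-pass solution is the averaged FETI-DP solution for zero multipliers, as in the primal FETI methods of Fragakis and Papadrakakis (see [13]), but with a particular splitting of the load. Gosselet, Rey and Rixen [14] studied the effect of the load splitting on the initial FETI residual. Experiments in [15] indicate that discretization error estimates settle after few substructuring iterations, and Sousedík [16] observed upscaling properties of the first steps of an adaptive BDDC solver.

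The identification of $\omega$ with the squared norm of the averaging operator is standard [17]. So is the identification of quasi-optimality constants with norms of projections [18, 19]. In randomized least squares, Rokhlin and Tygert [20] use one surrogate problem for both the preconditioner and the initial guess. Theorem 4.1 combines these ideas, and its proof is short. To our knowledge, neither this accuracy guarantee for BDDC nor the a priori lower bounds and the separation of the two scalings have been proved before.

Section 2 describes the discretization and Section 3 the algorithms. The estimates are proved in Section 4 and compared with the data of [12] in Section 5. Section 6 concludes.

## 2. Problem formulation

### 2.1. Model problem

Let $\Omega\subset\mathbb R^3$ be a cube and let $\kappa>0$ be constant. We consider
$$-\Delta u-\kappa^2u=0\ \text{ in }\Omega,\qquad(\partial_{\mathbf n}+i\kappa)u=g\ \text{ on }\partial\Omega.\tag{2.1}$$

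### 2.2. Weighted plane wave least-squares discretization

Divide $\Omega$ into cubic elements of side $h$. Let $q\ge2$ be an integer, put $n_2=q+1$, and choose $n_1\in\{2q+1,2q+2,2q+3\}$ not divisible by $4$. As in [5, 12], the $p=n_1n_2$ directions $\alpha_1,\dots,\alpha_p$ are
$$\alpha(\theta,\beta)=(\cos\theta\cos\beta,\ \cos\theta\sin\beta,\ \sin\theta),\qquad(\theta,\beta)\in A_1\times A_2,$$
where $A_1=\{2\pi j/n_1:0\le j<n_1\}$ and $A_2=\{\pi j/n_2:0\le j<n_2\}$. Note that $2q^2\le p\le6q^2$. Let $P=\operatorname{span}\{e^{i\kappa\alpha_l\cdot x}\}$, which is translation invariant. Let $V$ consist of the functions that belong to $P$ on each element.

Denote jumps across element faces by $[\cdot]$, and define
$$Bv=\big([v],\ \kappa^{-1}[\partial_{\mathbf n}v]\big)\ \text{ on interior faces},\qquad Bv=\kappa^{-1}(\partial_{\mathbf n}+i\kappa)v\ \text{ on boundary faces}.$$
Let $Y$ be the corresponding $L^2$ space on the union of the faces. For $f\in Y$ put
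$$a(v,w)=(Bv,Bw)_Y,\qquad J(v)=\|Bv-f\|_Y^2.$$
These are the weights of [12], with their common factor $h^{-1}+\kappa$ removed. The form $a$ is positive definite on $V$, by uniqueness for (2.1). We write $|v|_a^2=a(v,v)$, and similarly for other forms.

The PWLS solution $u_h$ minimizes $J$ over $V$. Hence
$$J(v)=J(u_h)+|v-u_h|_a^2\qquad\forall v\in V.\tag{2.2}$$
For (2.1), $f$ equals $\kappa^{-1}g$ on $\partial\Omega$ and vanishes elsewhere. If $u\in H^2(\Omega)$, then $J(v)=|u-v|_a^2$ is the squared error. We admit every $f\in Y$. Nonzero jump data arise when a volume source is removed by subtracting local particular solutions [4].

## 3. BDDC algorithms

### 3.1. Globs and subdomain forms

Following [12], we cut $\Omega$ into subdomains $\Omega_r$, at least two per direction, by planes through element centers. Each subdomain contains $m^3$ complete elements, $m\ge1$, and we put $H=(m+1)h$.

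The cut elements are grouped into *globs* according to the subdomains they meet. A *face* consists of $m^2$ elements shared by two subdomains, an *edge* of $m$ elements shared by four, and a *vertex* of one element shared by eight. We write $V_X$ for the piecewise plane wave functions on a glob $X$.

Let $V^{(r)}$ be the piecewise plane wave functions on the elements meeting $\Omega_r$, and let $V_I^{(r)}$ be those that vanish on all globs. Restriction to $\overline\Omega_r$ splits $Y$ orthogonally as $\bigoplus_rY_r$ and defines $B_r:V^{(r)}\to Y_r$. The subdomain forms are $a_r(v,w)=(B_rv,B_rw)_{Y_r}$, so that $a=\sum_ra_r$.

### 3.2. The BDDC preconditioner

In this paper, a *BDDC method* uses the forms $a_r$ and is specified by two choices on each glob $X$:

- linear functionals on $V_X$, called the primal unknowns;
- scaling matrices $D_X^{(r)}$, one for each subdomain sharing $X$, with $\sum_rD_X^{(r)}=I$.

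The scaling matrices may be dense. We denote by $n_\Pi$ the largest total number of primal unknowns on the globs of one subdomain.

The partially assembled space $\widetilde V$ consists of the tuples $w=(w_r)\in\prod_rV^{(r)}$ whose primal values agree on each glob. It contains $V$. We require $\tilde a=\sum_ra_r$ to be positive definite on $\widetilde V$. This holds, for example, when all vertex unknowns are primal.

The averaging operator $E:\widetilde V\to V$ is defined by
$$(Ew)|_X=\sum_rD_X^{(r)}w_r|_X,\qquad a_r(Ew-w_r,v)=0\quad\forall v\in V_I^{(r)}.\tag{3.1}$$
It is a projection onto $V$. The BDDC preconditioner maps a residual $\ell$ to $Ew$, where $\tilde a(w,z)=\ell(Ez)$ for all $z\in\widetilde V$. Let $*$ denote adjoints with respect to $\tilde a$. The preconditioned operator and its largest eigenvalue are
$$G=EE^*,\qquad\omega=\lambda_{\max}(G)=\max_{0\ne w\in\widetilde V}\frac{|Ew|_a^2}{|w|_{\tilde a}^2}.\tag{3.2}$$
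The operator $G$ is the identity on $\bigoplus_rV_I^{(r)}$. On the orthogonal complement it is the preconditioned Schur complement operator studied in [12]. Since $G\ge I$ by Lemma 4.1 below, $\omega$ is also the condition number of $G$.

### 3.3. Adaptive primal unknowns

For $v\in V_X$, let $v^H\bar S_X^{(r)}v$ be the minimum of $|w|_{a_r}^2$ over all $w\in V^{(r)}$ with $w|_X=v$. Define $S_X^{(r)}$ in the same way, with the additional condition that $w$ vanish on the other globs.

*Deluxe scaling* is $D_X^{(r)}=(\sum_sS_X^{(s)})^{-1}S_X^{(r)}$. *Multiplicity scaling* gives equal scalar weights to the subdomains sharing $X$. The parallel sum of positive semidefinite matrices is characterized by [21]
$$v^H(S:S')v=\min_{x+y=v}\big(x^HSx+y^HS'y\big).\tag{3.3}$$

The adaptive algorithm of [12] makes all vertex unknowns primal. On each face or edge $X$, shared by $\Omega_{r_1},\Omega_{r_2},\dots$, it solves
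$$\sum_r\sum_{s\ne r}(D_X^{(s)})^HS_X^{(r)}D_X^{(s)}\,v=\lambda\,\big(\bar S_X^{(r_1)}:\bar S_X^{(r_2)}:\cdots\big)\,v.\tag{3.4}$$
Given a tolerance $\Theta\ge1$, the coordinates in the eigenbasis that belong to eigenvalues $\lambda\in(\Theta,\infty]$ become primal. By [12, Lemma 4.5], the resulting method satisfies
$$\omega\le C_*\Theta,\tag{3.5}$$
where $C_*$ is an absolute constant for the present partitions.

### 3.4. The one-pass algorithm

**Algorithm 3.1.** Let a BDDC method and $f\in Y$ be given.

**Step 1.** Find $\tilde u\in\widetilde V$ such that
$$\tilde a(\tilde u,w)=\sum_r(f,B_rw_r)_{Y_r}\qquad\forall w\in\widetilde V.$$

**Step 2.** Set $u^{(0)}=E\tilde u$.

**Step 3 (optional).** Starting from $u^{(0)}$, perform $j$ PCG steps with the same BDDC method. Denote the result by $u^{(j)}$.

Steps 1 and 2 need independent subdomain solves and one coarse solve, as does one application of the preconditioner. The only change is the right-hand side: each subdomain keeps its own part of the load, which is not redistributed by the scaling matrices. Consequently $\tilde u$ minimizes $\sum_r\|B_rw_r-f\|_{Y_r}^2$ over $\widetilde V$. We denote this computable minimum by $\widetilde J$.

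## 4. Theoretical estimates

### 4.1. Accuracy of the one-pass algorithm

**Lemma 4.1.** *Let $Z$ be the $\tilde a$-orthogonal complement of $V$ in $\widetilde V$, and let $E_0=E|_Z$. Then $G=I+E_0E_0^*$. Moreover, $z=\tilde u-u_h$ belongs to $Z$, and*
$$u^{(0)}-u_h=E_0z,\qquad|z|_{\tilde a}^2=J(u_h)-\widetilde J.$$

*Proof.* With respect to $\widetilde V=V\oplus Z$, the operator $E$ has the block form $(I,\ E_0)$. This gives the formula for $G$.

For $v\in V$ we have $\tilde a(\tilde u,v)=(f,Bv)_Y=a(u_h,v)$, so $z\in Z$. Since $Eu_h=u_h$, we get $u^{(0)}-u_h=E_0z$. Finally, the residual $(B_r\tilde u_r-f)_r$ is orthogonal to $(B_rz_r)_r$ by Step 1. The last identity is therefore Pythagoras' theorem. ∎

If $\omega=1$, the lemma gives $u^{(0)}=u_h$. The remaining case is as follows.

**Theorem 4.1.** *Consider any BDDC method with $\omega>1$, and define $\tau>0$ by $\coth\tau=\sqrt\omega$. For every $f\in Y$ and $j\ge0$,*
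$$|u^{(j)}-u_h|_a^2\le\frac{J(u_h)-\widetilde J}{\sinh^2((2j+1)\tau)},\qquad J(u^{(j)})\le\coth^2((2j+1)\tau)\,J(u_h).\tag{4.1}$$
*In particular,*
$$\widetilde J\le J(u_h)\le J(u^{(0)})\le\omega\,J(u_h).\tag{4.2}$$
*For every such method, the last inequality is an equality for some $f\in Y$ with $J(u_h)>0$.*

*Proof.* Let $\Phi$ be a real polynomial of degree at most $j$ with $\Phi(0)=1$. By the optimality of PCG and Lemma 4.1,
$$|u^{(j)}-u_h|_a\le\|\Phi(G)E_0\|\,|z|_{\tilde a}.$$
Since $E_0E_0^*=G-I$,
$$\|\Phi(G)E_0\|^2=\|\Phi(G)(G-I)\Phi(G)\|\le\max_{0\le s\le\sqrt{\omega-1}}s^2\,\Phi(1+s^2)^2.$$

The Chebyshev polynomial $T_{2j+1}$ is odd, so we may define $\Phi$ by
$$s\,\Phi(1+s^2)=\frac{(-1)^j\,T_{2j+1}(s\sinh\tau)}{\sinh((2j+1)\tau)}.$$
The identity $T_{2j+1}(i\sinh\tau)=(-1)^ji\sinh((2j+1)\tau)$ shows that $\Phi(0)=1$. Since $\sqrt{\omega-1}\,\sinh\tau=1$, the maximum above is at most $\sinh^{-2}((2j+1)\tau)$. This proves the first estimate in (4.1). The second follows from (2.2). Taking $j=0$ and using Lemma 4.1 gives (4.2).

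For equality, choose $0\ne z\in Z$ with $|E_0z|_a^2=(\omega-1)|z|_{\tilde a}^2$, and take $f=(B_rz_r)_r$. Then $\tilde u=z$, $u_h=0$ and $J(u_h)=|z|_{\tilde a}^2$. By (2.2), $J(u^{(0)})=\omega|z|_{\tilde a}^2$. ∎

Since $\tau\ge\omega^{-1/2}$, the residual is within a factor $1+\delta$ of its minimum once
$$2j+1\ge\tfrac12\sqrt\omega\,\log(1+2/\delta).$$
For the adaptive algorithm and a solution $u\in H^2(\Omega)$ of (2.1), estimates (3.5) and (4.2) give
$$|u-u^{(0)}|_a\le\sqrt{C_*\Theta}\,\min_{v\in V}|u-v|_a$$
for all $\kappa$, $h$, $H$ and $p$.

**Remark 4.1.** The choice of load is essential. Applying the preconditioner to the assembled load gives $Gu_h$. For $f=Bv$ with $Gv\ne v$, this has a nonzero residual although $J(u_h)=0$. Similarly, $j$ PCG steps from zero are not quasi-optimal on $Y$ with any constant if $G$ has more than $j$ distinct eigenvalues: take $v$ with a component in every eigenspace.

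**Remark 4.2.** The proof uses only an injective extension of $B$ to a larger space and a projection back onto $V$. It therefore covers other meshes, boundary conditions and least-squares functionals that are sums of subdomain contributions. It also applies to a chain of such extensions with projections $E_1,\dots,E_L$, where $E=E_1\cdots E_L$ and $\omega\le\prod_s\|E_s\|^2$.

### 4.2. Auxiliary estimates

From now on, $c$ and $C$ denote positive absolute constants. We rescale so that $h=1$, which multiplies all forms by the same number. The wave number becomes $k=\kappa h$, and we assume $k\ge1$. The elements are $K_y=y+K_0$ with $y\in\mathbb Z^3$ and $K_0=[-\frac12,\frac12]^3$.

Unmarked norms of functions are $L^2$ norms. For an element face $\gamma$, put
$$N_\gamma(v)^2=\|v\|_{L^2(\gamma)}^2+k^{-2}\|\partial_{\mathbf n}v\|_{L^2(\gamma)}^2.$$
An interior element face contributes $N_\gamma([v])^2$ to $|v|_a^2$.

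The first lemma is an approximation result of the kind proved in [22]. We need it for the present directions and for evanescent waves.

**Lemma 4.2.** *Let $k\le\rho\le q$, and let $\zeta\in\mathbb C^3$ satisfy $\zeta\cdot\zeta=k^2$ and $|\zeta|\le\rho$. There is $v_\zeta\in P$ such that $\eta_\zeta=e^{i\zeta\cdot x}-v_\zeta$ satisfies*
$$|\eta_\zeta|+|\nabla\eta_\zeta|\le(C\rho/q)^q\qquad\text{on }K_0.$$

*Proof.* Let $\Phi$ be a polynomial of degree at most $q$ in three variables with $|\Phi(\alpha_l)|\le1$ for all $l$. Then $\Phi(\alpha(\theta,\beta))$ is a trigonometric polynomial of degree at most $q$ in each angle.

By the discrete Parseval identity, a univariate trigonometric polynomial of degree at most $q$ that is bounded by $1$ at $2q+1$ or more equispaced points is bounded by $\sqrt{2q+1}$ everywhere. Apply this first in $\theta$, for each $\beta\in A_2$. Since $\alpha(\theta,\beta+\pi)=\alpha(\pi-\theta,\beta)$, we can then apply it in $\beta$ with $2n_2$ points. Hence $|\Phi|\le2q+1$ on the unit sphere.

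Write $\zeta/k=\mathbf e\cosh t+i\mathbf e'\sinh t$ with real orthonormal $\mathbf e,\mathbf e'$ and $t\ge0$. Then $e^t\le2\rho/k$. The maximum principle, applied to the trigonometric polynomial $s\mapsto\Phi(\mathbf e\cos s+\mathbf e'\sin s)$ at $s=it$, gives
$$|\Phi(\zeta/k)|\le(2q+1)(2\rho/k)^q.$$
By the Hahn–Banach theorem, there are $c_l$ with $\sum_l|c_l|\le(2q+1)(2\rho/k)^q$ and $\Phi(\zeta/k)=\sum_lc_l\Phi(\alpha_l)$ for all $\Phi$ of degree at most $q$.

Thus $v_\zeta=\sum_lc_le^{ik\alpha_l\cdot x}$ and $e^{i\zeta\cdot x}$ have the same Taylor polynomial of degree $q$ at the origin. For $|x|\le1$, the exponential series gives
$$|\eta_\zeta|+|\nabla\eta_\zeta|\le\frac2{q!}\Big(\rho^{q+1}e^\rho+k^{q+1}e^k\sum_l|c_l|\Big).$$
The claim follows from $k\le\rho\le q$ and $q!\ge(q/e)^q$. ∎

**Lemma 4.3.** *Let $k\le q$, let $v=\sum_lc_le^{ik\alpha_l\cdot x}$, and let $\gamma$ be a face of an element $K$. Then*
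$$\sum_l|c_l|\le q^{Cq}N_\gamma(v),\qquad N_\gamma(v)^2\le Cp^5\|v\|_{L^2(K)}^2.$$

*Proof.* Translations preserve $b=\sum_l|c_l|$, so we put the center of $\gamma$ at the origin. For $\alpha_l=\alpha(\theta,\beta)$ define
$$\Phi_l(x)=\prod_{\beta'\in A_2\setminus\{\beta\}}\frac{-x_1\sin\beta'+x_2\cos\beta'}{\cos\theta\,\sin(\beta-\beta')}\ \prod_{\theta'\in A_1\setminus\{\theta\}}\frac{1-\alpha(\theta',\beta)\cdot x}{1-\cos(\theta-\theta')}.$$
Since $4\nmid n_1$, we have $|\cos\theta|\ge1/n_1$. All denominators therefore have modulus at least $cq^{-2}$. Moreover, $\Phi_l(\alpha_{l'})=\delta_{ll'}$ and $\deg\Phi_l\le4q$.

Use the relation $x\cdot x=1$ to reduce $\Phi_l$ to degree at most one in the variable normal to $\gamma$. The moduli of its coefficients then sum to at most $q^{Cq}$, and $c_l=(\Phi_l(\nabla/(ik))v)(0)$. Hence $b$ is at most $q^{Cq}$ times the largest modulus at $0$ of a tangential derivative, of order at most $4q$, of $v$ or $k^{-1}\partial_{\mathbf n}v$.

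For $M\ge50q$, the Taylor polynomial $v_M$ of degree $M$ satisfies $\|v-v_M\|_{C^2(K)}\le Ce^{-M}b$. By Markov's inequality, each derivative of a polynomial of degree $M$ costs a factor $CM^2$ in $L^2(\gamma)$ or $L^2(K)$. Applying this to $v_M$, together with the Sobolev and trace inequalities, gives
$$b\le M^{Cq}\big(N_\gamma(v)+e^{-M}b\big),\qquad N_\gamma(v)\le C\|v\|_{H^2(K)}\le CM^4\big(\|v\|_{L^2(K)}+e^{-M}b\big).$$

Take $M=\lceil C_1q\log q\rceil$ with a sufficiently large absolute constant $C_1$. The first inequality yields $b\le2M^{Cq}N_\gamma(v)$, which is the first claim. Inserting this into the second and absorbing the last term yields $N_\gamma(v)\le CM^4\|v\|_{L^2(K)}$. Finally, $M^8\le Cp^5$. ∎

**Lemma 4.4.** *Put $\|z\|_*=k\|z\|_{H^1(Q)}+\|D^2z\|_{L^2(Q)}$.*

*(i) Let $Q$ be a rectangular block or a torus of elements. Let $v$ be piecewise in $P$ on $Q$, extended by zero in the case of a block. For $z\in H^2(Q)$,*
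$$|(v,(\Delta+k^2)z)|\le C\Big(\sum_\gamma N_\gamma([v])^2\Big)^{1/2}\|z\|_*,$$
*where $\gamma$ runs over the faces of the elements of $Q$. Faces on $\partial Q$ may be omitted if $z\in C_0^\infty(Q)$.*

*(ii) Let $Q$ be a cube of side $\ell\ge1$, let $z\in C_0^\infty(Q)$, and let $\psi=(\Delta+k^2)z$. Then $k\|z\|\le C\ell\|\psi\|$ and $\|z\|_*\le Ck\ell\|\psi\|$.*

*Proof.* For (i), Green's formula on each element leaves only the terms $\int_\gamma([v]\,\partial_{\mathbf n}\bar z-[\partial_{\mathbf n}v]\,\bar z)$. Apply the Cauchy–Schwarz inequality and the trace inequality on unit cubes.

For (ii), center $Q$ at the origin. Integration by parts gives the Rellich identity
$$\operatorname{Re}\big(\psi,\ x\cdot\nabla z+\tfrac32z\big)=-\|\nabla z\|^2.$$
Together with $\|z\|\le\ell\|\nabla z\|$, this yields $\|\nabla z\|\le C\ell\|\psi\|$. Now use $k^2\|z\|^2=\|\nabla z\|^2+\operatorname{Re}(\psi,z)$ and $\|D^2z\|=\|\Delta z\|\le\|\psi\|+k^2\|z\|$. ∎

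### 4.3. Lower bounds for the coarse space

In this subsection there are at least six subdomains per direction. We can then fix subdomains $\Omega_r,\Omega_s$ with a common face $F$ such that no subdomain sharing a glob with them touches $\partial\Omega$. Put $L=4(m+1)\le8m$.

Local Helmholtz solutions can be approximated with very little energy. If the primal unknowns miss one of these approximations, averaging turns it into a compactly supported function that is almost a solution. Such a function must be small, and this will force $\omega$ to be large.

**Lemma 4.5.** *Let $w$ be piecewise in $P$, and suppose that its primal values vanish on all globs of $\Omega_r$ and $\Omega_s$. There is $v\in V$ with $v=w$ on $F$ and*
$$|v|_a^2\le\omega\big(|w|_{a_r}^2+|w|_{a_s}^2\big).$$
*It is supported in a block of at most $L-1$ elements per direction that does not touch $\partial\Omega$. If multiplicity scaling is used on $F$, there is such a $v$ with $|v|_a^2\le4\omega|w|_{a_r}^2$ instead.*

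*Proof.* Let $w_r,w_s$ be the restrictions of $w$. The tuple with these two components, and all others zero, belongs to $\widetilde V$. Let $v$ be its image under $E$. Then $v=w$ on $F$ because $D_F^{(r)}+D_F^{(s)}=I$, and (3.2) gives the energy bound.

By (3.1), $v$ vanishes outside the globs of $\Omega_r,\Omega_s$ and the complete elements of the subdomains sharing these globs. This set extends over at most $4m+3$ elements in each direction.

For multiplicity scaling, use the tuple whose only nonzero component is $2w_r$. ∎

**Theorem 4.2.** *Assume $\kappa h\ge1$ and at least six subdomains per direction. Every BDDC method satisfies*
$$\omega\ge\Big(\frac{c\,p\,m}{n_\Pi+(\kappa h)^2m}\Big)^q.\tag{4.3}$$
*Every BDDC method with multiplicity scaling on the faces satisfies*
$$\omega\ge\Big(\frac{c\,p\,m^2}{n_\Pi+(\kappa h)^2m^2}\Big)^q.\tag{4.4}$$

*Proof.* We treat both cases together. Lemma 4.2 remains valid when the axes are permuted or reflected, so we may choose coordinates as follows.

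- For (4.3), put $\mu=1$. An outermost row of $F$ has centers $(1,y_2,0)$ with $1\le y_2\le m$, and all elements meeting $\Omega_r\cup\Omega_s$ have $y_3\le1$.
- For (4.4), put $\mu=m$. The centers of $F$ are $\{1,\dots,m\}^2\times\{0\}$, and all elements meeting $\Omega_r$ have $y_3\le0$.

In both cases $R\times(-\frac12,\frac12)\subset F$, where $R=(\frac12,\mu+\frac12)\times(\frac12,m+\frac12)$.

Let $\nu$ be the smallest integer with $\nu\ge16k$ and $\nu^2\mu m>4n_\Pi$. Then $\nu^2\le C(k^2+n_\Pi/(\mu m))$, so it suffices to prove
$$\omega\ge(cq/\nu)^{2q}.\tag{4.5}$$
Since $\omega\ge1$, we may assume that $\nu/q$ is below a small absolute constant. In particular, we assume $9\nu\le q$.

*Step 1: a space of profiles.* Take the span of the first $\nu\mu$ Dirichlet sine modes on the first side of $R$, and the span of the first $\nu m$ modes on the second. Extend these functions by zero and then $L$-periodically.

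In the second span, require the Fourier coefficients at all frequencies $|\xi_2|<2k$ to vanish. This imposes at most $2kL/\pi+1\le8km\le\nu m/2$ conditions. The tensor product $\mathcal G$ of the two resulting spaces therefore satisfies
$$\dim\mathcal G\ge\nu^2\mu m/2>2n_\Pi.$$

Write $\phi\in\mathcal G$ as $\sum_\xi\hat\phi_\xi e^{i\xi\cdot x'}$, where $x'=(x_1,x_2)$ and $\xi\in(2\pi/L)\mathbb Z^2$. Let $\Xi$ be the set of frequencies with $2k\le|\xi|\le2\pi\nu$. Since $\|\nabla\phi\|^2\le2\pi^2\nu^2\|\phi\|^2$, Parseval's identity gives
$$L^2\sum_{\xi\in\Xi}|\hat\phi_\xi|^2\ge\tfrac12\|\phi\|^2.\tag{4.6}$$

*Step 2: functions of small energy.* For $\xi\in\Xi$ put
$$\sigma_\xi=\sqrt{|\xi|^2-k^2},\qquad\zeta=(\xi,-i\sigma_\xi),\qquad b_\xi=\Big(\int_{-1/2}^{1/2}e^{\sigma_\xi t}\,dt\Big)^{-1}\le1.$$
Then $\zeta\cdot\zeta=k^2$, $|\zeta|\le9\nu$ and $1\le\sigma_\xi\le q$. Using Lemma 4.2, define
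$$U(x)=\sum_{\xi\in\Xi}\hat\phi_\xi b_\xi e^{i\zeta\cdot x},\qquad w(x)=\sum_{\xi\in\Xi}\hat\phi_\xi b_\xi e^{i\zeta\cdot y}v_\zeta(x-y)\quad(x\in K_y),\tag{4.7}$$
and put $\eta=U-w$.

Each class modulo $2\pi\mathbb Z^2$ contains at most $(2\nu+1)^2$ points of $\Xi$. Also, $\sum_{y_3\le1}e^{2\sigma_\xi y_3}\le2e^{2q}$. Both factors are at most $C^q$. The discrete Parseval identity in $y'$ and Lemma 4.2 therefore give, for every $x\in K_0$,
$$\sum_{y'\in(\mathbb Z/L\mathbb Z)^2}\ \sum_{y_3\le1}\big(|\eta|^2+|\nabla\eta|^2\big)(y+x)\le\epsilon^2\|\phi\|^2,\qquad\epsilon=(C\nu/q)^q.\tag{4.8}$$
Here the values are taken from within $K_y$. We may assume $\epsilon\le\frac14$.

The map $\phi\mapsto w$ is linear and $\dim\mathcal G>2n_\Pi$. We can thus choose $\phi$ with $\|\phi\|=1$ such that $w$ satisfies the hypothesis of Lemma 4.5. Since $U$ has no jumps, $[w]=-[\eta]$. Integrating (4.8) over $\partial K_0$ and applying the appropriate case of Lemma 4.5, we obtain $v$ with $v=w$ on $F$ and
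$$|v|_a\le C\sqrt\omega\,\epsilon.\tag{4.9}$$

*Step 3: duality.* Regard $v$ as a function on the torus of side $L$. Its support leaves a layer of zero elements in each direction, so its jump energy on the torus is $|v|_a^2$.

Let $\psi$ be the periodic extension of $\phi(x')\mathbf 1_{\{|x_3|<1/2\}}$. Within one period it is supported in $F$, and $\|\psi\|=1$. By the choice of $b_\xi$, (4.6) and (4.8),
$$|(v,\psi)|=|(U,\psi)-(\eta,\psi)|\ge\tfrac12-\epsilon\ge\tfrac14.$$
The Fourier coefficients of $\psi$ vanish at frequencies of modulus less than $2k$. Hence $(\Delta+k^2)z=\psi$ has a periodic solution with $\|z\|_*\le C$. Lemma 4.4(i) and (4.9) give $\frac14\le C\sqrt\omega\,\epsilon$, which proves (4.5). ∎

Theorem 4.2 comes from evanescent waves. Propagating waves contribute the expected additional term.

**Lemma 4.6.** *There is an absolute constant $c_0>0$ with the following property. If there are at least six subdomains per direction, $1\le k\le c_0q$, $(\kappa H)^2\le e^q$ and $\omega\le e^q$, then $n_\Pi\ge c(\kappa H)^2$.*

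*Proof.* Let $F$ have centers $\{1,\dots,m\}^2\times\{0\}$. The number $N$ of frequencies $\xi\in(2\pi/m)\mathbb Z^2$ with $|\xi|\le k$ lies between $c(km)^2$ and $C(km)^2$. Suppose that $2n_\Pi<N$.

Put $\zeta=(\xi,\sqrt{k^2-|\xi|^2})$ and $U=\sum_\xi c_\xi e^{i\zeta\cdot x}$. Form $w$ from $U$ as in (4.7). We can choose the coefficients so that $\sum_\xi|c_\xi|^2=1$ and Lemma 4.5 applies. The waves are orthogonal on $F$, so $\|U\|_{L^2(F)}=m$.

By hypothesis, $k$, $m$, $N$ and $\omega$ are at most $C^q$. Lemma 4.2 with $\rho=k$ therefore gives $|U-w|+|\nabla(U-w)|\le(Cc_0)^q$ on every element. For small $c_0$, the function $v$ of Lemma 4.5 satisfies
$$\|v\|\ge\tfrac12,\qquad|v|_a\le(Cc_0)^q.$$

Let $Q'$ be a cube of side $L+1$ containing the supporting block of $v$ with a margin of one element. By Lemma 4.4(ii) and the Hahn–Banach theorem, there is $z\in L^2(Q')$ with $(\Delta+k^2)z=v$ and $k\|z\|\le CL\|v\|$. On the supporting block, interior regularity gives
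$$\|z\|_*\le Ck\big(\|\Delta z\|_{L^2(Q')}+\|z\|_{L^2(Q')}\big)\le Ck^2L\|v\|.$$
Lemma 4.4(i) now yields $\|v\|\le Ck^2L|v|_a\le(Cc_0)^q$, a contradiction for small $c_0$. Hence $2n_\Pi\ge N\ge c(\kappa H)^2$. ∎

### 4.4. An upper bound for deluxe scaling

We cut a function off along a pyramid over the face. To make the cut inexpensive, we use the classical principle that finitely many linear conditions make a solution exponentially small in the interior (compare [23]).

**Lemma 4.7.** *Let $1\le k\le q$, and let $F$ be a face of any subdomain $\Omega_r$. There is a subspace $Z_r\subset V^{(r)}$ of codimension at most $C(pm\log^2p+k^2m^2)$ such that*
$$(w|_F)^HS_F^{(r)}(w|_F)\le Ck^2m^2p^5\,|w|_{a_r}^2\qquad\forall w\in Z_r.$$

*Proof.* Let the complete elements of $\Omega_r$ have centers $\{1,\dots,m\}^3$, and let $Q$ be the open cube they form. Let $F$ have centers $\{1,\dots,m\}^2\times\{0\}$.

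*Step 1: the cut.* For $y'\in\{1,\dots,m\}^2$ put
$$d(y')=\min\{y_1,\ y_2,\ m+1-y_1,\ m+1-y_2\}-1.$$
Let $\Sigma$ be the set of the $m^2$ points $(y',d(y'))$. Let $\chi w$ equal $w$ on the elements with $y'\in\{1,\dots,m\}^2$ and $0\le y_3\le d(y')$, and vanish elsewhere. Then $\chi w=w$ on $F$, and $\chi w=0$ on the other globs.

The function $d$ changes by at most one between neighbors. Thus every new jump in $\overline\Omega_r$ lies on a face of an element $K_y$ with $y\in\Sigma$, and equals the trace from that element up to sign. By Lemma 4.3,
$$(w|_F)^HS_F^{(r)}(w|_F)\le|\chi w|_{a_r}^2\le|w|_{a_r}^2+Cp^5\sum_{y\in\Sigma}\|w\|_{L^2(K_y)}^2.\tag{4.10}$$

*Step 2: reduction to an exact solution.* Require $w=0$ on $K_{(1,1,1)}$ and on all $K_y$ with $y\in\Sigma$ and $y_3<16$. These are at most $Cpm$ conditions.

Every element of $Q$ is joined to $K_{(1,1,1)}$ by a path crossing at most $3m$ element faces. Applying the first estimate of Lemma 4.3 to the jumps along this path gives
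$$\|w\|_{L^2(Q)}\le\Lambda|w|_{a_r},\qquad\Lambda=m^2q^{Cq}.$$

Let $U$ be the $L^2(Q)$-orthogonal projection of $w$ onto the solutions of $(\Delta+k^2)U=0$ in $Q$. The orthogonal complement of this space is the closure of $(\Delta+k^2)C_0^\infty(Q)$. The two parts of Lemma 4.4 therefore give the first of the estimates
$$\|w-U\|_{L^2(Q)}\le Ckm|w|_{a_r},\qquad\|U\|_{L^2(Q)}\le\Lambda|w|_{a_r}.\tag{4.11}$$
The second holds because $U$ is an orthogonal projection of $w$.

*Step 3: making $U$ small on the cut.* For each $t\in\{16,32,64,\dots\}$ with $t\le m$, choose a maximal $t/16$-separated subset $\Sigma_t'$ of
$$\Sigma_t=\{y\in\Sigma:t\le y_3<2t\}.$$
These points lie within distance $Ct$ of the four bottom edges of $Q$, so a volume count gives $|\Sigma_t'|\le Cm/t$. The balls of radius $t/2$ about them lie in $Q$. The balls of radius $t/8$ cover the elements with centers in $\Sigma_t$.

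At each point of $\Sigma_t'$, require all derivatives of $U$ of order less than
$$M_t=\lceil\log_2\Lambda+kt\rceil$$
to vanish. By the Helmholtz equation, it suffices to impose this on derivatives of order at most one in $x_3$. This gives $M_t^2$ linear conditions on $w$ per point. Their total number is at most
$$C\sum_t\frac mt\big(\log^2\Lambda+k^2t^2\big)\le C\big(m\log^2\Lambda+k^2m^2\big)\le C\big(pm\log^2p+k^2m^2\big).$$
Let $Z_r$ be defined by these conditions and those of Step 2.

Let $w\in Z_r$ and $y\in\Sigma_t'$. The function $U(x)e^{ks}$ is harmonic in the four-dimensional ball of radius $t/2$ about $(y,0)$, and it vanishes to order $M_t$ at the center. Homogeneous harmonic polynomials of different degrees are orthogonal on balls. Halving the radius therefore reduces its $L^2$ norm by at least a factor $2^{M_t}$. By the mean value inequality and (4.11),
$$\sup_{|x-y|\le t/8}|U(x)|\le C\,2^{-M_t}e^{kt/2}\|U\|_{L^2(Q)}\le C|w|_{a_r}.$$
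Combining this with the first estimate in (4.11) gives
$$\sum_{y\in\Sigma}\|w\|_{L^2(K_y)}^2\le Ck^2m^2|w|_{a_r}^2.$$
The claim follows from (4.10). ∎

**Theorem 4.3.** *Let $1\le\kappa h\le q$. There is an absolute constant $C_1$ such that, for $\Theta\ge C_1(\kappa H)^2p^5$, the adaptive algorithm of Section 3.3 with deluxe scaling satisfies*
$$n_\Pi\le C\big(pm\log^2p+(\kappa H)^2\big).$$

*Proof.* The edges and vertices of a subdomain carry at most $12pm+8p$ unknowns in all. It remains to treat a face $F$ shared by $\Omega_r$ and $\Omega_s$. With deluxe scaling, the two matrices in (3.4) are
$$A_F=S_F^{(r)}:S_F^{(s)},\qquad\bar A_F=\bar S_F^{(r)}:\bar S_F^{(s)}.$$
By (3.3),
$$v^H\bar A_Fv=\min\big\{|w_r|_{a_r}^2+|w_s|_{a_s}^2:\ w_r|_F+w_s|_F=v\big\}.$$

Choose the minimizer of least Euclidean coefficient norm, which depends linearly on $v$. The conditions $w_r\in Z_r$ and $w_s\in Z_s$ of Lemma 4.7 define a subspace of $V_F$ of codimension at most $C(pm\log^2p+k^2m^2)$. On this subspace, (3.3) and Lemma 4.7 give
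$$v^HA_Fv\le Ck^2m^2p^5\big(|w_r|_{a_r}^2+|w_s|_{a_s}^2\big)\le\Theta\,v^H\bar A_Fv.$$
By the minimax principle, the number of eigenvalues in $(\Theta,\infty]$ is at most this codimension. Each subdomain has at most six faces. ∎

Combining these estimates determines the coarse space needed for a prescribed one-pass constant, or equivalently for a prescribed condition number of $G$.

**Theorem 4.4.** *There are absolute constants $c_0,C_0>0$ with the following property. Assume at least six subdomains per direction, and*
$$1\le\kappa h\le c_0q,\qquad C_0(\kappa H)^2p^5\le\omega_0\le e^q.$$

*(i) Among all BDDC methods with $\omega\le\omega_0$,*
$$c\Big(p\frac Hh+(\kappa H)^2\Big)\le\min n_\Pi\le C\Big(p\frac Hh\log^2p+(\kappa H)^2\Big).$$
*The adaptive deluxe algorithm with tolerance $\omega_0/C_*$ is such a method and satisfies the upper bound.*

*(ii) Among the BDDC methods with multiplicity scaling and $\omega\le\omega_0$,*
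$$c\,p\,(H/h)^2\le\min n_\Pi\le C\,p\,(H/h)^2.$$

*Proof.* Recall that $m\le H/h\le2m$. If $\omega\le e^q$, then (4.3) gives $n_\Pi\ge(cp/e-k^2)m$. For small $c_0$ this is at least a constant times $pm$. In the same way, (4.4) gives the lower bound in (ii). Lemma 4.6 supplies the term $(\kappa H)^2$ in (i).

The upper bound in (i) follows from Theorem 4.3 and (3.5), with $C_0=C_*C_1$. For (ii), make all interface unknowns primal. Then $\omega=1$ and $n_\Pi\le26pm^2$. ∎

**Remark 4.3.** The interval for $\omega_0$ is nonempty when $q\ge C\log(\kappa H)$ with a sufficiently large $C$. At its lower end, the one-pass residual exceeds the minimal one by at most $C\kappa Hp^{5/2}$. On a fixed mesh, such a factor does not affect an exponential rate of convergence in $q$. For bounded $\kappa h$, multiplicity scaling needs at least $c\min\{p,\ m/\log^2p\}$ times as many primal unknowns as the deluxe algorithm selects.

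## 5. Numerical illustration

We report no new computations. Instead, we evaluate (4.1) for the deluxe runs in [12, Table 3], taking the reported largest eigenvalue as $\omega$. Theorem 4.1 holds for every primal space, so it covers the economic eigenvalue problems used in those runs.

The last four columns below give the bound on $(J(u^{(j)})/J(u_h))^{1/2}$, rounded upward. The iteration counts of [12] refer to a different criterion, a relative algebraic residual of $10^{-5}$.

| $\kappa$ | $m$ | $\omega$ | iterations in [12] | $j=0$ | $j=1$ | $j=2$ | $j=4$ |
|---|---|---|---|---|---|---|---|
| $8\pi$ | 2 | 6.07 | 16 | 2.47 | 1.17 | 1.03 | 1.001 |
| $10\pi$ | 3 | 8.46 | 19 | 2.91 | 1.27 | 1.06 | 1.004 |
| $16\pi$ | 6 | 12.13 | 23 | 3.49 | 1.41 | 1.11 | 1.010 |

For these values of $\omega$, one pass and four PCG steps bring the least-squares error within one percent of the discretization error.

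In the same runs $p=28$. The reported numbers of primal unknowns per face, divided by $pm$, are $0.48$, $0.45$, $0.44$ for deluxe scaling and $1.27$, $1.65$, $2.12$ for multiplicity scaling. This agrees qualitatively with Theorem 4.4. It is not a test of that theorem, since the runs have $q=3$ and small face tolerances.

## 6. Conclusions

For PWLS systems, BDDC is a quasi-optimal direct method when every subdomain keeps its own load. Its exact quasi-optimality constant over all data is the square root of its condition number. In the setting of Theorem 4.4, the adaptive deluxe algorithm has a coarse space of minimal order up to $\log^2p$. Multiplicity scaling needs a fixed fraction of the interface unknowns of some subdomain, whatever constraints are chosen.

The accuracy statements concern the least-squares norm in exact arithmetic. Sharpness is proved over all $f\in Y$, and the constant for boundary data alone may be smaller. The lower bounds concern the subdomain forms of [12] and scalings that act glob by glob. Theorem 4.3 concerns the full eigenvalue problems at polynomially large tolerances. We have not proved it for bounded tolerances or for the economic version, and we do not know whether the factor $\log^2p$ can be removed.
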